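# Finite recall under partial observation: co-Büchi games are undecidable, Büchi games are decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy has *finite recall* if, for some $k$, each of its moves depends only on the last $k$ observations. We study the existence of such strategies, when $k$ is not given, in finite games with uniform partial observation. Strategies are deterministic, must win on all outcomes, and see their own past moves only through the observations. We prove that the problem is undecidable for a single agent with an observable co-Büchi objective, even when this agent is known to win with one bit of memory. It follows that one cannot decide whether an LTL specification is realized by a controller reading a finite window of its inputs. In contrast, the problem is decidable for Büchi objectives, observable or not. Under uniform observation and finite recall, model checking is therefore decidable for ATL and undecidable for ATL\*.

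## 1 Introduction

Games on graphs are a standard model for systems made of interacting components. The logic ATL [AHK02] and its extensions express what a coalition of components can enforce. When the components see only part of the state and remember everything they have seen, model checking ATL is undecidable [DT11]. Laroussinie, Markey and Sangnier [LMS15] identified two restrictions under which even $\mathrm{ATL}^*_{sc}$, the extension with strategy contexts, is decidable. The first is *uniform* observation, where all agents see the same thing. The second is the use of memoryless strategies. They also remarked that quantifiers over memoryless, bounded-memory and unrestricted strategies can be mixed. The first result was later extended to hierarchical instances [BMM17, BMMRV21].

Between memoryless and unrestricted strategies lie those that read a sliding window of the last $k$ observations. They matter for uniform observation in particular, because uniformity is fragile. If one agent misses a single observation, its memory may disagree with that of its partners forever. With windows of length $k$, all agents agree again $k$ steps after the last corrupted, lost or duplicated observation. Bounded recall plays a similar role in repeated games with almost-public monitoring [MM02]. It has been studied for ATL with a given bound $k$ [ÅW09, BLMY22], in which case there are finitely many strategies to try. The designer of a system, however, has to find out whether *some* $k$ is enough.

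For finite *memory*, the corresponding question is well understood. It is undecidable for coalitions whose members have different observations [Ves13]. For a single agent with an $\omega$-regular objective it is decidable, since finite memory is then as good as perfect recall [Rei84, CDHR07]. For windows, the closest results we know concern constraints of safety type. Van Gool and Marti [vG24] proved it decidable whether a labelled graph receives a homomorphism from some de Bruijn graph. Salo and Törmä [ST15] solved a related problem for two-sided windows over sofic shifts.

In this paper, we determine the parity conditions for which the existence of a winning finite-recall strategy is decidable under uniform observation. We use the model of [LMS15]: strategies are deterministic, they have to win on all outcomes, and they read observations of states, not moves.

Our main result (Theorem 5) is that the problem is **undecidable for one agent with an observable co-Büchi objective**. This holds even for games that the agent wins with one bit of memory. The usual source of undecidability, a coalition with unequal information, is absent here. Instead, the opponent drives different histories to the same window. The maximal elements of a suitable order on windows then form a finite line, and the strategy is forced to tile the square of that line. As a consequence, Church's synthesis problem, which is decidable for finite-state controllers [BL69], is undecidable for the *definite* machines of [PRS63], already for LTL specifications.

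We then prove that the problem is **decidable for Büchi objectives**, even unobservable ones (Theorem 13). This part adapts the approach of van Gool and Marti to liveness.

## 2 Definitions

### 2.1 Game structures with uniform observation

We write $[n]=\{0,\dots,n-1\}$.

**Definition 1** ([LMS15]). A *concurrent game structure with partial observation* (CGSO) consists of a finite set $Q$ of states labelled with atomic propositions, finite sets $\mathrm{Agt}$ of agents and $M$ of moves, a transition table $\mathrm{Edg}\colon Q\times M^{\mathrm{Agt}}\to Q$, and an equivalence $\sim_a$ on $Q$ for each agent $a$. It is *uniform* if all these equivalences coincide.

All our structures are uniform. The equivalence classes are called *observations*. We write $O$ for their set and $\mathrm{obs}(q)$ for the class of $q$. A proposition is *observable* if its truth depends only on the observation.

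Fix a coalition $A$. For $m\in M^A$, let $\mathrm{post}(q,m)$ be the set of states reached from $q$ when $A$ plays $m$ and the other agents play arbitrarily. A *strategy* of $A$ is a function $f\colon O^+\to M^A$. Its *outcomes* from $q_0$ are the sequences $q_0q_1\cdots$ with
$$q_{t+1}\in\mathrm{post}\big(q_t,\ f(\mathrm{obs}(q_0)\cdots\mathrm{obs}(q_t))\big)\qquad\text{for all }t.$$
A *history* of $f$ is a nonempty finite prefix of an outcome. The strategy *wins* for a path property if all its outcomes satisfy it. For a proposition $P$, the *Büchi* objective is $\mathbf{GF}P$ and the *co-Büchi* objective is $\mathbf{FG}P$.

### 2.2 Finite recall

**Definition 2.** A function $f$ on nonempty words has *recall $k$* if $f(w)=f(w')$ whenever $w$ and $w'$ have length at least $k$ and end with the same $k$ letters. It has *finite recall* if it has recall $k$ for some $k$.

Recall $k$ implies recall $k+1$. Once $k$ is fixed, the *window* of a word is its suffix of length $k$, and the window of a history is that of its sequence of observations. Strategies with recall $1$ are the memoryless ones. A strategy uses *one bit of memory* if it is computed by a two-state Mealy machine reading observations.

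**Example 3.** An opponent shows a bit, then any number of blank observations, and finally asks for the bit. The agent wins with one bit of memory, but not with finite recall. Now suppose that each blank displays the agent's previous move. Then finite recall suffices, since the agent can keep the bit in circulation by playing it again and again. Our reduction uses this kind of storage.

### 2.3 Logics

In ATL and ATL\*, the formula $\langle\!\langle A\rangle\!\rangle\varphi$ states that $A$ has a winning strategy for the path formula $\varphi$. In ATL, $\varphi$ is a next or until formula over state formulas, or the negation of one. The *finite-recall semantics* restricts all quantifiers to finite-recall strategies.

In $\mathrm{ATL}_{sc}$, the quantifier is written $\langle\cdot A\cdot\rangle$, and the agents outside $A$ keep the strategies assigned to them by enclosing quantifiers; see [LMS15]. We write $\langle\cdot A\cdot\rangle_{\mathrm{fr}}$ for its restriction to finite recall.

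## 3 Undecidability for co-Büchi objectives

### 3.1 A grid problem

We first put a tiling problem in a convenient form. Consider four *variables* $x_1,y_1,x_2,y_2$. A *claim* is an expression $u\le v$ or $u\ll v$. Its *left term* $u$ is a variable or $-\infty$, and its *right term* $v$ is a variable or $+\infty$. Claims of the second kind are *strict*.

Let $\nu$ be a valuation of the variables in $[n]$, extended by $\nu(\pm\infty)=\pm\infty$. A number $z\in[n]$ is a *witness*

- of $u\le v$ if $\nu(u)\le z\le\nu(v)$;
- of $u\ll v$ if $\nu(u)<z<\nu(v)$.

A claim is *true* if it has a witness.

A *grid system* consists of a finite nonempty set $T$ of colours and a finite nonempty set $\Theta$ of *tests*. Each test $\theta$ comes with a set $E_\theta$ of claims and a relation $R_\theta\subseteq T^2$. A *solution* of size $n\geq1$ is a map $\tau\colon[n]^2\to T$ such that, for every test $\theta$ and every valuation $\nu$ in $[n]$,
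$$\big(\tau(\nu(x_1),\nu(y_1)),\ \tau(\nu(x_2),\nu(y_2))\big)\in R_\theta\quad\text{or some claim of }E_\theta\text{ is true.}$$
The system is *proper* if, for $n=2$ and each of the two constant valuations, every set $E_\theta$ contains a true claim.

**Lemma 4.** It is undecidable whether a proper grid system has a solution.

*Proof.* Consider a finite nonempty set $T_0$ of tiles with horizontal and vertical matching relations. Gurevich and Koryakov [GK72] proved it undecidable whether $T_0$ tiles the torus $(\mathbb Z/n\mathbb Z)^2$ for some $n\ge1$.

Let a colour consist of a tile, a *column bit* and a *row bit*. We use three sets of claims:

| set | its claims are all false exactly when |
|---|---|
| $E_1=\{x_2\le x_1,\ x_1\ll x_2\}$ | $x_2=x_1+1$ |
| $E_2=\{x_1\ll+\infty,\ -\infty\ll x_2\}$ | $x_1=n-1$ and $x_2=0$ |
| $E_3=\{y_1\ll y_2,\ y_2\ll y_1\}$ | $y_1$ and $y_2$ differ by at most $1$ |

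The first test has claims $E_1$ and relation "the column bits differ". Two more tests have claims $E_1\cup E_3$ and $E_2\cup E_3$, both with relation "the row bits differ or the tiles match horizontally". Three further tests are obtained by exchanging $x$ with $y$, columns with rows, and horizontal with vertical. The system is proper, since for $n=2$ a constant valuation satisfies neither of the first two conditions in the table.

A tiling of the torus gives a solution: give cell $(i,j)$ the column bit $i\bmod2$ and the row bit $j\bmod2$.

Conversely, in a solution the row bit of $(i,j)$ does not depend on $i$. This is clear for $n=1$. For $n\ge2$, choose $j'=j\pm1$ in $[n]$; then the row bit of every cell $(i,j)$ differs from that of $(0,j')$. The second and third tests, applied with $y_1=y_2$, now show that horizontal neighbours on the torus match. The vertical case is symmetric. ∎

### 3.2 The game

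From a grid system we build a CGSO with two agents $a$ and $b$.

Informally, the play consists of a prelude followed by rounds, each with two phases. During a phase, $a$ writes bits on two *tracks*. One track is echoed faithfully in the observations, while $b$ writes what it likes on the other, and $a$ is not told which is which. Phases can be arbitrarily long, so the tracks are the only lasting storage of a finite-recall strategy.

Agent $a$ is meant to carry a number $z\in[n]$ from round to round. After the first phase it reads two candidates for $z$. It regards them as a cell and commits to the colour of that cell. After the second phase it reads two candidates for the cell. It must give their colours, and justify any failed test by a claim. Strict claims raise an alarm, and infinitely many alarms are losing.

Formally, the observations are the *data letters* $d=(d_1,d_2)\in\{0,1\}^2$, the tests $\theta\in\Theta$, the two *verdicts* $\circ$ and $!$, and the letters $\#$, $?$, $\mathsf{win}$ and $\mathsf{lose}$. We call $!$ the *alarm*. Proposition $P$ holds in all states except those observed as $!$, $?$ or $\mathsf{lose}$. It is thus observable.

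There are two sink states $\mathsf{win}$ and $\mathsf{lose}$, observed as such. Every other state is a pair made of one of the remaining observations and a *hidden part*. The initial state is $((0,0),\mathsf{pre})$. A move of $a$ is a tuple
$$(c_1,c_2,r,t_0,t_1,t_2,e),$$
where $c_1,c_2,r$ are bits, $t_0,t_1,t_2$ are colours and $e$ is a claim. The bit $r$ means "ready".

Hidden parts may contain a *side* $\delta\in\{\text{left},\text{right}\}$ and a *secret variable* $u$. The latter determines the faithful track of each phase:
$$\mathrm{tr}_1(x_s)=1,\qquad \mathrm{tr}_1(y_s)=2,\qquad \mathrm{tr}_2(x_s)=\mathrm{tr}_2(y_s)=s.$$
Given the move of $a$, agent $b$ chooses among the following successors.

1. From hidden part $\mathsf{pre}$ (the prelude):
   - $(d,\mathsf{pre})$, for any data letter $d$;
   - $(?,\mathsf{pre})$, if $r=0$;
   - $(\theta,\mathsf{exit})$, for any test $\theta$.
2. From $\mathsf{exit}$: $(o,(1,\delta,u))$, for any verdict $o$, side $\delta$ and variable $u$.
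3. From $(1,\delta,u)$ (first phase):
   - $(d,(1,\delta,u))$, for any data letter with $d_i=c_i$, where $i=\mathrm{tr}_1(u)$;
   - $(\#,(2,\delta,u,t_0))$, if $r=1$.
4. From $(2,\delta,u,t)$ (second phase):
   - $(d,(2,\delta,u,t))$, for any data letter with $d_i=c_i$, where $i=\mathrm{tr}_2(u)$;
   - $(\theta,(3,\delta,u,t,\theta))$, for any test $\theta$, if $r=1$.
5. From $(3,\delta,u,t,\theta)$, the first applicable case is used:
   - $\mathsf{lose}$, if $t_{\mathrm{tr}_2(u)}\ne t$, or if both $(t_1,t_2)\notin R_\theta$ and $e\notin E_\theta$;
   - $\mathsf{win}$, if the term of $e$ on side $\delta$ is not $u$;
   - otherwise $(o,(1,\delta,u'))$, for any variable $u'$, where $o$ is $!$ if $e$ is strict and $\circ$ if not.

To fit Definition 1, let $M$ be the product of the set of tuples above with $Q$. Only the first component of the move of $a$ and the second component of the move of $b$ matter. If $b$ names a state that is not permitted, a fixed permitted successor is taken.

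Each verdict starts a *round*. The side never changes, while the secret variable is chosen afresh in each round.

**Theorem 5.** Given a uniform CGSO with two agents $a$ and $b$, an initial state and an observable proposition $P$, it is undecidable whether $a$ has a finite-recall strategy winning for $\mathbf{FG}P$. This remains so on instances in which $a$ has a winning strategy with one bit of memory.

By Lemma 4, the theorem follows from Propositions 7, 8 and 9 below.

### 3.3 From solutions to strategies

Both of our winning strategies rely on the following observation.

**Lemma 6.** Suppose that each round of a play is given a *level* in $[n]$, subject to the following condition. If a round with level $z$, secret variable $u$ and final claim $e$ is followed by another round, then the new level is a witness of $e$ under some valuation with $\nu(u)=z$. Then the play contains at most $n$ alarms.

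*Proof.* Assume that the side is left. A round is followed by another only if $u$ is the left term of $e$. So the level never decreases, and it increases at each alarm between two rounds. There are thus at most $n-1$ such alarms, plus possibly one on leaving the prelude. The right side is symmetric. ∎

**Proposition 7.** If the grid system is proper, then $a$ wins with one bit of memory.

*Proof.* Take $n=2$ and keep a level $z\in[2]$ in memory. Always play $r=1$, and use one fixed colour for $t_0,t_1,t_2$. On observing a test $\theta$, play a claim of $E_\theta$ that is true under the constant valuation $z$, and replace $z$ by a witness. Neither $?$ nor $\mathsf{lose}$ can occur, and Lemma 6 bounds the number of alarms. ∎

**Proposition 8.** If the grid system has a solution of size $n$, then $a$ wins with recall $2n^2+1$.

*Proof.* Let $\tau$ be the solution and $N=n^2$.

*Reading the tracks.* For a word $w$ and $i\in\{1,2\}$, count the data letters whose $i$-th bit is $1$ among the last $N$ letters of $w$. Let $D_i(w)\in[N]$ be this count modulo $N$. Put
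$$\mathrm{cell}(w)=(D_1(w)\bmod n,\ D_2(w)\bmod n),$$
and define a valuation $\nu_w$ in $[n]$ by $D_s(w)=n\,\nu_w(x_s)+\nu_w(y_s)$ for $s=1,2$.

For each test $\theta$ and valuation $\nu$, fix a true claim $e(\theta,\nu)$ and a witness $z(\theta,\nu)$ of it. If the pair of colours of the two cells given by $\nu$ is not in $R_\theta$, we take the claim in $E_\theta$, which is possible since $\tau$ is a solution. Otherwise we take $-\infty\le+\infty$.

Two kinds of words carry a *message* in $[N]$. The message of $w'\#$ is $ni+j$, where $(i,j)=\mathrm{cell}(w')$. The message of $w'\theta o$, for a test $\theta$ and a verdict $o$, is $z(\theta,\nu_{w'})$.

*The strategy.* After observing $w$, agent $a$ plays as follows. Unspecified fields take fixed default values.

- It plays $t_0=\tau(\mathrm{cell}(w))$.
- If $w=w'\theta$, it plays $e=e(\theta,\nu_{w'})$ and $t_s=\tau(\nu_{w'}(x_s),\nu_{w'}(y_s))$ for $s=1,2$.
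- Suppose that some prefix of $w$ carries a message, and that the longest one has message $z$ and is followed by $h<N$ letters. Then $r=0$, and $c_1=c_2=1$ if $h<z$, while $c_1=c_2=0$ if $h\geq z$.
- If the previous item does not apply, then $r=1$, and $(c_1,c_2)$ is the $N$-th letter from the end of $w$, provided that it exists and is a data letter.

Only the last $2N+1$ letters of $w$ are used.

*Correctness.* In the prelude $r=1$, so $?$ never occurs.

Consider a phase that begins with message $z$. Its faithful track first shows $1^z0^{N-z}$, and then repeats with period $N$. The phase cannot end before $N$ data letters have been shown, since $r=0$ until then. Hence, when it ends, the count $D_i$ of the faithful track equals $z$.

Let the level of a round be the message at its initial verdict. Consider a round with level $z$ and secret variable $u$, and let $s=\mathrm{tr}_2(u)$. The cell read at the end of the first phase has $z$ as its coordinate number $\mathrm{tr}_1(u)$. Its colour is the one stored in the hidden part. The valuation $\nu$ read at the end of the second phase maps $(x_s,y_s)$ to this same cell. So $t_s$ is the stored colour, and $\nu(u)=z$.

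By the choice of $e$, state $\mathsf{lose}$ is avoided. Moreover Lemma 6 applies, so the strategy wins. ∎

### 3.4 From strategies to solutions

**Proposition 9.** If $a$ wins with finite recall, then the grid system has a solution.

*Proof.* Let $f$ be winning, with recall $k\ge3$. All histories below are histories of $f$.

*Step 1: alarms are bounded.* A history with more than $k+|Q|\,|O|^k$ alarms has two alarms with the same state and the same window. Repeating the segment between them forever would give a losing outcome. So no such history exists.

*Step 2: $f$ plays $r=1$ on every window made of data letters.* Suppose that it plays $r=0$ on such a window $\sigma$. Then $(0,0)(\sigma\,?)^\omega$ is the observation sequence of an outcome that stays in the prelude. This outcome is losing.

*Step 3: merging two windows.* For $\sigma_1,\sigma_2\in O^k$, define a word $\mu(\sigma_1,\sigma_2)=d^1\cdots d^k$ of data letters by induction:
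$$\text{bit }i\text{ of }d^{m+1}\ =\ \text{field }c_i\text{ of }f(\sigma_i\,d^1\cdots d^m),\qquad i=1,2.$$
Consider a history with window $\sigma_i$ that ends in a phase whose faithful track is $i$. By construction, it can be extended within that phase so as to show $\mu(\sigma_1,\sigma_2)$. By Step 2, agent $b$ may then end the phase. The window at that moment is $\mu(\sigma_1,\sigma_2)$, for both values of $i$.

*Step 4: a line of windows.* Let $\Sigma$ be the set of words made of $k-2$ data letters, a test and a verdict. For every $\sigma\in\Sigma$, side $\delta$ and variable $u$, some history has window $\sigma$ and ends with hidden part $(1,\delta,u)$. Indeed, $b$ can show $\sigma$ while leaving the prelude.

Let $\lambda(\sigma)$ be the largest number of alarms in such a history with side left, and $\rho(\sigma)$ the same with side right. These numbers exist by Step 1. They do not depend on $u$, which is chosen freely in the last transition.

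Consider the finite set of pairs $(\lambda(\sigma),\rho(\sigma))$ for $\sigma\in\Sigma$, ordered componentwise. Its maximal elements can be listed as $(\lambda_0,\rho_0),\dots,(\lambda_{n-1},\rho_{n-1})$, with
$$\lambda_0<\lambda_1<\dots<\lambda_{n-1},\qquad \rho_0>\rho_1>\dots>\rho_{n-1}.\tag{1}$$
For each $z\in[n]$, choose a window $\sigma[z]\in\Sigma$ with pair $(\lambda_z,\rho_z)$. Define
$$\tau(i,j)=\text{field }t_0\text{ of }f\big(\mu(\sigma[i],\sigma[j])\big).$$

*Step 5: $\tau$ is a solution.* Fix a test $\theta$ and a valuation $\nu$ in $[n]$. Write $\tau_s=\tau(\nu(x_s),\nu(y_s))$, and assume $(\tau_1,\tau_2)\notin R_\theta$. We must find a true claim in $E_\theta$.

For $s=1,2$, let
$$\alpha_s=\mu\big(\sigma[\nu(x_s)],\sigma[\nu(y_s)]\big)\,\#,$$
and let $\alpha_s'$ be its window. Put $\beta=\mu(\alpha_1',\alpha_2')\,\theta$, and let $t_1,t_2,e$ be the corresponding fields of $f(\beta)$. Two applications of Step 3 give the following fact.

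> (∗) Let $u\in\{x_s,y_s\}$ and let $\delta$ be a side. Every history with window $\sigma[\nu(u)]$ and final hidden part $(1,\delta,u)$ has an extension that shows $\alpha_s\beta$ and ends with hidden part $(3,\delta,u,\tau_s,\theta)$.

Since $|\beta|>k$, agent $a$ plays the same move $f(\beta)$ at the end of all these extensions. None of them may lead to $\mathsf{lose}$. Taking $u=x_1$ and $u=x_2$ gives $t_1=\tau_1$ and $t_2=\tau_2$. It follows that $e\in E_\theta$.

It remains to show that $e$ is true. Let $(o,\varepsilon)$ be $(!,1)$ if $e$ is strict, and $(\circ,0)$ otherwise. The window $\sigma^*$ of $\beta o$ belongs to $\Sigma$. Hence there is $z\in[n]$ with
$$\lambda(\sigma^*)\le\lambda_z\qquad\text{and}\qquad\rho(\sigma^*)\le\rho_z.$$
We check that $z$ is a witness of $e$.

Suppose that the left term of $e$ is a variable $u$. Take a history with window $\sigma[\nu(u)]$, final hidden part $(1,\text{left},u)$ and $\lambda_{\nu(u)}$ alarms, and extend it by (∗). As $u$ is the left term of $e$, the play goes on with verdict $o$. It then has window $\sigma^*$ and side left. Therefore
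$$\lambda_z\ \ge\ \lambda(\sigma^*)\ \ge\ \lambda_{\nu(u)}+\varepsilon .$$
By (1), we get $z\ge\nu(u)$, and $z>\nu(u)$ if $e$ is strict.

If the right term of $e$ is a variable $v$, the same argument with side right gives $\rho_z\ge\rho_{\nu(v)}+\varepsilon$. By (1), we get $z\le\nu(v)$, and $z<\nu(v)$ if $e$ is strict.

Infinite terms put no constraint on $z$. So $z$ is a witness of $e$. ∎

This completes the proof of Theorem 5.

### 3.5 Consequences

**Corollary 10.** Over uniform CGSOs with two agents:

1. No computable function of the game bounds the least recall needed for an observable co-Büchi objective, when finite recall suffices.
2. Model checking ATL\* under the finite-recall semantics is undecidable, for the fixed formula $\langle\!\langle a\rangle\!\rangle\mathbf{FG}P$.
3. Model checking $\mathrm{ATL}_{sc}$ becomes undecidable if a single quantifier may be restricted to finite recall.

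*Proof.* For each $k$ there are finitely many strategies with recall $k$, and each can be checked. A computable bound would thus contradict Theorem 5. The second item restates that theorem. For the third, consider
$$\langle\cdot a\cdot\rangle_{\mathrm{fr}}\ \neg\,\langle\cdot b\cdot\rangle\,\mathbf G\,\langle\cdot\emptyset\cdot\rangle\,\mathbf F\neg P .$$
Once both agents have a strategy there is a single outcome, on which the innermost part expresses $\mathbf{GF}\neg P$. Every outcome of a strategy of $a$ is produced by some strategy of $b$ that depends only on the length of the history. So the formula holds exactly when $a$ wins for $\mathbf{FG}P$ with finite recall. ∎

In Church's problem, one is given finite alphabets $I$ and $U$ and a specification $W\subseteq(I\times U)^\omega$. A controller $f\colon I^+\to U$ *realizes* $W$ if $(i_0,f(i_0))(i_1,f(i_0i_1))\cdots$ belongs to $W$ for every input sequence. Controllers with finite recall are those computed by definite machines.

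**Corollary 11.** It is undecidable whether an LTL specification is realized by a finite-recall controller, even for specifications realized by a two-state Mealy machine.

*Proof.* In the game of Section 3.2, let $I=O$ and let $U$ be the set of tuples played by $a$. The *trace* of a play lists its observations together with the moves of $a$. Let $W$ be the complement of the set of traces of losing plays. The controllers realizing $W$ are exactly the winning strategies.

The set $W$ is definable in first-order logic with order. Indeed, the prelude, the rounds and the phases are delimited by visible letters, and the stored colour of a round is the field $t_0$ just before its letter $\#$. For a given side and secret variable, the transition rules along one round, finished or not, are therefore a first-order property. So are the rules for the prelude and the sinks.

A word is a trace if and only if it obeys the latter rules and, for one of the two sides, every round obeys the rules for one of the four variables. A trace is losing if and only if it has infinitely many letters $!$, $?$ or $\mathsf{lose}$. Finally, first-order sentences over infinite words translate effectively into LTL [Kam68, GPSS80]. ∎

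## 4 Restriction to Büchi objectives

Fix a uniform CGSO, a coalition $A$, a state $q_0$ and a proposition $P$, which need not be observable. We characterize the existence of a finite-recall strategy for $\mathbf{GF}P$ by conditions on a finite graph.

A *position* is a pair $(S,m)$ with $S\subseteq Q$ and $m\in M^A$. It stands for "the state is in $S$, and $m$ is played". There is an edge $(S,m)\xrightarrow{o}(S',m')$ whenever $S'$ contains all states with observation $o$ that lie in $\mathrm{post}(q,m)$ for some $q\in S$. The *relation* of this edge is
$$\{(q,q')\mid q\in S,\ q'\in\mathrm{post}(q,m),\ \mathrm{obs}(q')=o,\ q'\not\models P\}.$$
The relation of a path is the composition of those of its edges. A path is *clean* if its relation is empty. Thus any play that follows a clean path visits $P$ along it.

A *plan* of depth $L$ from a position $v$ is a map $g$ from $O^{\le L}$ to positions that sends the empty word to $v$ and satisfies $g(w)\xrightarrow{o}g(wo)$ whenever $|w|<L$. A set $H$ of positions is *adequate* if the following three conditions hold.

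1. **Entering.** There is a plan of some depth $K_0$, from some position $(\{q_0\},m)$, that maps all words of length $K_0$ into $H$.
2. **Merging.** For some $L\ge1$, there are plans $g_v$ of depth $L$ from each $v\in H$, with values in $H$, such that for every $w\in O^L$ their paths along $w$ are all clean and end in the same position.
3. **Cycling.** For every $w\in O^+$, there is a cycle in $H$ labelled $w$, some power of which is clean. Its origin is reachable from every position of $H$ by a path in $H$ labelled with a power of $w$.

The last two conditions are modelled on the power-connectedness and cycle-connectedness of van Gool and Marti [vG24]. Cleanness is added to handle the objective.

Merging erases the past, provided that it starts at times which can be read off the window. Such times are supplied by a causal form of Krieger's marker lemma [Kri82]. Given $L$ and a sequence $o_1o_2\cdots$, call a time $t\ge2L$ *periodic* if the word $o_{t-2L+1}\cdots o_t$ has a period at most $L$.

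**Lemma 12.** For every $L\ge1$ there are $D\ge2L$ and $Z\subseteq O^D$ with the following property. In any sequence $o_1o_2\cdots$, call a time $t\ge D$ *marked* if $o_{t-D+1}\cdots o_t\in Z$. Then marked times are more than $L$ apart, and if $t\ge D$ is not periodic then some time in $[t,t+D]$ is marked.

*Proof.* Let $w_1,\dots,w_s$ be the words of length $2L$ having no period at most $L$. At stage $j=1,\dots,s$, *select* every time at which an occurrence of $w_j$ ends, unless it is within distance $L$ of a time selected at an earlier stage.

Two occurrences of $w_j$ are more than $L$ apart, and hence so are any two selected times. Every non-periodic time $t\geq 2L$ is within distance $L$ of a selected time.

By induction on $j$, selection of $t$ at stage $j$ is determined by the letters from $t-(j+1)L+1$ to $t+(j-1)L$. Put $D=(2s+2)L$. For $t\ge D$, the last $D$ letters up to $t$ then determine whether $t-(s+1)L$ is selected. Let $Z$ be the set of words for which it is. Both properties follow. ∎

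**Theorem 13.** Coalition $A$ has a finite-recall strategy winning for $\mathbf{GF}P$ from $q_0$ if and only if there is an adequate set. This condition is decidable.

*Proof.* **From a strategy to an adequate set.** Let $f$ be winning, with recall $k\ge2$. For $\sigma\in O^k$, let $S_\sigma$ be the possibly empty set of last states of histories with window $\sigma$. Put $v_\sigma=(S_\sigma,f(\sigma))$ and $H=\{v_\sigma\mid\sigma\in O^k\}$.

If $\sigma'$ is the window of $\sigma o$, then $v_\sigma\xrightarrow{o}v_{\sigma'}$. Sliding a window along a word therefore yields a path in $H$, which we call *canonical*.

Every canonical path of length $L=|Q|\,|O|^k+k$ is clean. Otherwise some history could be extended for $L$ steps outside $P$. A pair made of a state and a window would repeat during these steps, and iterating the loop would give a losing outcome.

For Entering, follow $f$ for $k-1$ steps, using the exact sets of possible states, and use $S_\sigma$ at the last step. For Merging, choose for each $v\in H$ a window $\sigma$ with $v=v_\sigma$, and let $g_v$ follow the canonical paths from $\sigma$. Their endpoints depend only on the last $k$ letters read. For Cycling, let $\sigma$ be the window of $w^k$. The canonical path from $\sigma$ along $w$ is a cycle whose $L$-th power is clean, and every canonical path along $w^k$ ends in $v_\sigma$.

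**From an adequate set to a strategy.** Let $H$ be adequate, with $K_0$, $L$ and $g_v$ as above, and let $D$ be given by Lemma 12. By Merging, each $v\in H$ has a successor $g_v(o)\in H$ for each letter $o$.

We first define a rule for periodic stretches, where there may be no marks. Consider the graph of pairs $(w,v)$, where $v\in H$ and $w$ is a primitive word of length at most $L$. It has an edge $(ow',v)\to(w'o,v')$ whenever $v\xrightarrow{o}v'$.

In each class of such words under rotation, choose one word $w$ and a cycle given by Cycling. This cycle lifts to a cycle of the new graph, with exactly one vertex for each rotation of $w$. The lifted cycle is reachable from every pair whose word is a rotation of $w$: first move until the word is $w$, then apply Cycling.

The *periodic rule* follows the lifted cycle when it is on it, and otherwise takes a fixed edge on a shortest path towards it. Within $L|H|$ steps it reaches the cycle, where the position is determined by the word. The relation of the cycle is nilpotent, so its $|Q|$-th power is empty. Put $J=L(|H|+|Q|+1)$. Then $J$ consecutive steps of the periodic rule form a clean path, whose final position is determined by the final word.

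Now let $o_1o_2\cdots$ be the observations that follow $\mathrm{obs}(q_0)$. We build a path $v_0\xrightarrow{o_1}v_1\xrightarrow{o_2}\cdots$ as they arrive.

- The first $K_0$ steps follow the plan given by Entering.
- At each marked time $t\ge K_0$, a *block* begins: the next $L$ steps follow $g_{v_t}$. Blocks do not overlap.
- Any other step, from $t$ to $t+1$, is handled as follows. Suppose that $t$ is periodic with least period $\pi$, and that $o_{t+1}=o_{t+1-\pi}$. Then apply the periodic rule to $(o_{t-\pi+1}\cdots o_t,\ v_t)$; this word is primitive by minimality of $\pi$. Otherwise put $v_{t+1}=g_{v_t}(o_{t+1})$.

Let $K=2L+J+D$ and $t\ge\max(K_0,D)$. We claim that the path from $v_t$ to $v_{t+K}$ is clean, and that $v_{t+K}$ is a fixed function of $o_{t-D+1}\cdots o_{t+K}$. These letters determine the marks in $[t,t+K]$, and hence which of the following cases applies.

*Case 1: some time in $[t,t+K-L]$ is marked.* The block beginning at the first such time is clean, and its final position depends only on the letters read in it. The later positions are determined by this position and the letters.

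*Case 2: no time in $[t,t+K-L]$ is marked.* By Lemma 12, all times in $[t,t+L+J]$ are periodic. Consider two consecutive ones, with least periods $\pi$ and $\pi'$. Their words of length $2L$ share $2L-1\ge\pi+\pi'-1$ letters. By the theorem of Fine and Wilf [FW65], the shared factor has period $\gcd(\pi,\pi')$. It contains a full period of each of the two words, so both words have this period too. Hence $\pi=\pi'$.

No block is in progress between times $t+L$ and $t+L+J$. These $J$ steps therefore all follow the periodic rule. They form a clean path whose final position is determined by the letters, and so are the later positions. This proves the claim.

Let $A$ play the move of $v_t$ at time $t$. By the claim, this strategy has recall $\max(K_0,D)+K+1$. By induction, the state of any outcome at time $t$ lies in the set of $v_t$. Every outcome thus follows infinitely many disjoint clean paths, and visits $P$ in each.

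**Decidability.** There are finitely many sets $H$, so it suffices to decide each condition.

For Entering, start from $H$. Repeatedly replace the current set by the set of positions having, for each letter, a successor in it. The resulting sequence of sets is ultimately periodic, and we check whether one of them contains a position $(\{q_0\},m)$.

For Merging, do the same with $H$-indexed tuples of pairs made of a position in $H$ and a relation on $Q$. On a letter, each component takes an edge in $H$ and composes its relation with that of the edge. The initial tuple has $(v,\mathrm{id}_Q)$ at index $v$. The target tuples, to be reached after some fixed number $L\geq 1$ of steps, have equal positions and empty relations.

For Cycling, associate with $w$ the set of triples $(v,R,v')$ such that some path in $H$ from $v$ to $v'$, labelled $w$, has relation $R$. The set for $wo$ is computable from the set for $w$. So the finitely many sets that occur can be listed. The condition for $w$ depends only on its set, and can be checked on it. ∎

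**Corollary 14.** Model checking ATL under the finite-recall semantics is decidable over uniform CGSOs.

*Proof.* The truth of a state formula depends only on the current state. Indeed, supplying a strategy with a fixed past, or making it ignore a prefix of fixed length, preserves finite recall. We can thus label the states with subformulas, from the innermost outwards.

Each path formula of ATL is recognized by a deterministic Büchi automaton reading these labels. Take the product of the game with this automaton, leaving the automaton state unobserved. This does not change the strategies, and Theorem 13 applies. ∎

**Remark 15.** Fix a finite set of priorities, and consider the objectives "the largest priority seen infinitely often is even". If every odd priority in the set is below every even one, these are Büchi objectives, and Theorem 13 applies. Otherwise they include the co-Büchi objectives, and Theorem 5 applies. The two theorems thus settle every set of priorities, and the answer is the same whether or not priorities are observable.

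## 5 Conclusion

Under uniform partial observation, one can decide whether a co-Büchi game is won with a window of given length, with finite memory, or with perfect recall. We have shown that one cannot decide whether it is won with a window of some length, and that Büchi objectives are the exact limit of decidability among parity conditions.

Our reduction uses the fact that the window contains observations only. An agent that also recalled its own moves could tell which track had been altered. We leave open whether the problem is decidable for such agents, and whether it is decidable for LTL objectives under perfect observation.

## References

- [ÅW09] T. Ågotnes, D. Walther. A logic of strategic ability under bounded memory. *J. Logic, Language and Information* 18, 2009.
- [AHK02] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
- [BL69] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.
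- [BLMY22] F. Belardinelli, A. Lomuscio, V. Malvone, E. Yu. Approximating perfect recall when model checking strategic abilities: theory and applications. *JAIR* 73, 2022.
- [BMM17] R. Berthon, B. Maubert, A. Murano. Decidability results for ATL\* with imperfect information and perfect recall. *AAMAS*, 2017.
- [BMMRV21] R. Berthon, B. Maubert, A. Murano, S. Rubin, M. Y. Vardi. Strategy logic with imperfect information. *ACM Trans. Comput. Logic* 22, 2021.
- [CDHR07] K. Chatterjee, L. Doyen, T. A. Henzinger, J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *LMCS* 3, 2007.
- [DT11] C. Dima, F. L. Ţiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.
- [FW65] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS* 16, 1965.
- [GK72] Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.
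- [GPSS80] D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. *POPL*, 1980.
- [Kam68] H. Kamp. *Tense logic and the theory of linear order*. PhD thesis, UCLA, 1968.
- [Kri82] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2, 1982.
- [LMS15] F. Laroussinie, N. Markey, A. Sangnier. ATLsc with partial observation. *GandALF*, 2015. arXiv:1509.07208.
- [MM02] G. J. Mailath, S. Morris. Repeated games with almost-public monitoring. *J. Economic Theory* 102, 2002.
- [PRS63] M. Perles, M. O. Rabin, E. Shamir. The theory of definite automata. *IEEE Trans. Electronic Computers* 12, 1963.
- [Rei84] J. H. Reif. The complexity of two-player games of incomplete information. *JCSS* 29, 1984.
- [ST15] V. Salo, I. Törmä. Category theory of symbolic dynamics. *Theoret. Comput. Sci.* 567, 2015.
- [Ves13] S. Vester. Alternating-time temporal logic with finite-memory strategies. *GandALF*, 2013. arXiv:1307.4476.
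- [vG24] S. van Gool. Unification for temporal logic via duality and automata. Abstract, *TACL*, 2024. Joint work with J. Marti.
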